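# Limits of Reshaped Sampling on the Sphere Function with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot optimization, $\lambda$ candidates are evaluated in parallel and the best one is kept. For the $d$-dimensional sphere function with a standard Gaussian optimum, Meunier, Doerr, Rapin and Teytaud showed that a rescaled Gaussian sample beats the center by a relative gain of order $\log(\lambda)/d$. We determine how much more can be gained when the prior is only assumed to be isotropic and log-concave, in their regime $\lambda\to\infty$, $\log\lambda=o(d)$. No log-concave search distribution, whatever its mean and covariance, gains more than $O(\log(\lambda)/d)$. An arbitrary design gains at most
$$\Big(\frac K4+o(1)\Big)\frac{\log\lambda}{d}\,\log\frac{\min\{d,\lambda\}}{\log\lambda},$$
where $K$ is the Poincaré constant of the prior. For the Laplace prior, a sparse design attains this order. It also attains the constant if $\lambda\le d$ or if $\lambda$ is superpolynomial in $d$. Between these two cases, we find the largest order of gain, over all such priors, for mixtures of $M\le\lambda$ log-concave distributions.

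## 1 Introduction

Suppose that the minimizer $x^*\in\mathbb R^d$ of the sphere function $x\mapsto\|x-x^*\|^2$ is drawn from a known prior, and that $\lambda$ candidates must be chosen before any of them is evaluated. For the prior $\mathcal N(0,I_d)$, Cauwet et al. [8] found that a subexponential sample from the prior does worse than the single point $0$. Meunier et al. [18] then proved that sampling from $\mathcal N(0,\sigma^2I_d)$, with a suitable $\sigma^2$ of order $\log(\lambda)/d$, reduces the regret of the center by a factor $1-\Theta(\log(\lambda)/d)$. They also proved that no choice of $\sigma$ gives a larger order.

Their upper bound concerns one prior and a one-parameter family of search distributions. For that prior, Shannon's rate-distortion bound shows that no other design gives a larger order either [10]. For other priors, such as uniform distributions on convex domains or Laplace distributions, one may hope to gain more by adapting the shape of the search distribution as well as its scale. We ask how much more can be gained, and which shapes are needed.

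**Our Upper Bounds.** We consider all isotropic log-concave priors, with $\lambda\to\infty$ and $\log\lambda=o(d)$. The order $\log(\lambda)/d$ remains a barrier for *every* log-concave search distribution, even one tailored to the prior. This covers all affine images of the prior and the uniform distributions on all convex bodies. Unrestricted designs can exceed the barrier by at most a factor of order $\log(\min\{d,\lambda\}/\log\lambda)$. A third bound, for mixtures, interpolates between the two.

**Our Matching Examples.** For the Laplace prior, all three bounds are tight up to constant factors. The bound for unrestricted designs is then asymptotically exact if $\lambda\le d$ or $\log\lambda/\log d\to\infty$. For this prior, $d$ well-placed points achieve a gain for which every log-concave search distribution needs $d^{\Omega(\log d)}$ samples.

**Related Work.** A one-shot design for the sphere function is a vector quantizer of the prior. Pronzato and Zhigljavsky [20] optimize random quantizers for spherically symmetric priors. Our example uses a classical idea from compression: at low rates, a source with heavier than Gaussian tails is best described by the positions of its largest coordinates [17, 22]. Our contribution lies in the upper bounds.

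## 2 Problem Statement and Related Work

A *design* is a tuple $(x_1,\dots,x_\lambda)$ of points of $\mathbb R^d$, possibly random, which is independent of $x^*$. The candidates may depend on each other. We write
$$g(x,y)=\|x\|^2-\|x-y\|^2=2\langle x,y\rangle-\|y\|^2,\qquad G=\max_{i\le\lambda}g(x^*,x_i).$$
Thus the *improvement* $G$ is the regret of the center minus the regret of the design. As in [18], we say that a design has *gain* $\varepsilon>0$ at level $\delta\in[\frac12,1)$ if
$$\mathbb P\Big[\min_{i\le\lambda}\|x_i-x^*\|^2\le(1-\varepsilon)\|x^*\|^2\Big]\ge\delta. \tag{1}$$
Asymptotic statements refer to the regime
$$d\to\infty,\qquad\lambda\to\infty,\qquad\log\lambda=o(d). \tag{2}$$

**Priors.** A distribution is *log-concave* if it has a log-concave density on some affine subspace. Point masses are included. It is *isotropic* if it has mean $0$ and covariance $I_d$. The *Poincaré constant* of a prior $\mu$ is the least $K$ such that $\operatorname{Var}_\mu f\le K\int\|\nabla f\|^2d\mu$ for all locally Lipschitz $f$. We assume that priors are not point masses, so $K>0$.

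For isotropic log-concave priors, $\|x^*\|^2/d\to1$ in probability, so the gain corresponds to $G/d$. For these priors $K$ is bounded by an absolute constant, by the recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture [3, 5].

The *Laplace prior* has independent coordinates with density $e^{-\sqrt2|t|}/\sqrt2$. It is isotropic and log-concave, and it has $K=2$ [6].

**Search Distributions.** A design *has $M$ components* if there are log-concave distributions $\nu_1,\dots,\nu_M$ such that the law of each candidate is a mixture of them. Rescaled Gaussian sampling has one component, and so do its mirrored and Latin hypercube variants. Every deterministic design has $\lambda$ components. Our bounds use the function
$$\Psi(N)=\log N\cdot\log\Big(e+\frac{\min\{d,N\}}{\log N}\Big)\quad(N\ge2),\qquad\Psi(1)=0.$$

**Known Bounds.** The closest earlier result is the comparison of Eldan and Lehec [11]. Together with Letwin's third-moment bound [16], it shows that the expectation of a norm under an isotropic log-concave distribution is at most $O(\sqrt{\log d})$ times its Gaussian expectation [4, Theorem 1.2]. Related subgaussian bounds on events of large probability appear in [1].

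This comparison implies $\mathbb E\,G=O(\log\lambda\,\log d)$ for all designs. That estimate becomes trivial once $\log\lambda\ge d/\log d$. It also gives no sharp constant, and it does not distinguish between search distributions. The theorems below address these three points.

## 3 Theoretical Results

We first state three upper bounds, which hold in every dimension, and then the matching examples. Sec. 3.1 outlines the arguments, and the appendices contain the complete proofs.

**Theorem 1 (Upper bound for log-concave search distributions).** *Let the prior be centered and log-concave, with Poincaré constant $K$. If all candidates have the same log-concave law, then*
$$\mathbb E\,G\le54K\log\lambda.$$

There is no condition on the mean or the covariance of the search distribution. Without log-concavity, an additional logarithm appears.

**Theorem 2 (Upper bound for arbitrary designs).** *Let the prior be as in Theorem 1, let $\lambda\ge2$, and put*
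$$\ell=\frac{\Psi(\lambda)}{\log\lambda},\qquad U=\frac K4\big(1+10\,\ell^{-1/4}\big)^2\,\Psi(\lambda).$$
*Every design satisfies $\mathbb E\,G\le U$, and $\mathbb P\big[G>(\sqrt U+t\sqrt K)^2\big]\le t^{-2}$ for all $t>0$. Under (2), $U=(1+o(1))K\Psi(\lambda)/4$.*

The next theorem shows that this logarithm is governed by the number of components.

**Theorem 3 (Upper bound for mixtures).** *Let the prior be as in Theorem 1. Every design with $M$ components satisfies*
$$\mathbb E\,G\le108K\log\lambda+64K\,\Psi(M).$$

**Theorem 4 (Matching designs).** *Assume (2). Each of the following bounds holds both in expectation and with probability tending to one.*

*(a) For every isotropic log-concave prior, independent samples from $\mathcal N(0,\frac{2\log\lambda}{d}I_d)$ give $G\ge(2-o(1))\log\lambda$.*

*(b) For the Laplace prior and $M\le\lambda$ with $M\to\infty$, an explicit deterministic design with at most $M$ distinct points gives $G\ge(\frac14-o(1))\Psi(M)$. If $M\le d$ or $\log M/\log d\to\infty$, it gives $G\ge(\frac12-o(1))\Psi(M)$.*

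Part (a) is the strategy of [18] with its constant made explicit, and is included for completeness. The Laplace prior has $K=2$, so part (b) with $M=\lambda$ shows that the factor $1/4$ in Theorem 2 cannot be lowered. In terms of criterion (1), the results read as follows.

**Corollary 1 (Largest possible gain).** *There are absolute constants $c,C>0$ with the following property. Fix $\delta\in[\frac12,1)$, assume (2), let $1\le M\le\lambda$, and let $d$ be large enough.*

*(i) For every isotropic log-concave prior and every design with $M$ components, (1) implies $\varepsilon\le C(\log\lambda+\Psi(M))/d$.*

*(ii) For the Laplace prior, some design with $M$ components satisfies (1) with $\varepsilon=c(\log\lambda+\Psi(M))/d$.*

*(iii) For every isotropic log-concave prior and every design, (1) implies $\varepsilon\le(1+o(1))K\Psi(\lambda)/(4d)$.*

Since $\Psi(M)=O(\log^2M)$, a gain of $\omega(\log(\lambda)/d)$ requires $\exp(\omega(\sqrt{\log\lambda}))$ components.

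### 3.1 Proof Sketches

For every $\beta>0$, Jensen's inequality gives
$$\mathbb E[G\mid x^*]\le\frac1\beta\log\sum_{i\le\lambda}\mathbb E\big[e^{\beta g(x^*,x_i)}\mid x^*\big]. \tag{3}$$
Theorem 1 therefore follows from the next inequality.

**Proposition 1.** *Let $X$ be centered and log-concave, with Poincaré constant $K$. For every log-concave distribution $\nu$,*
$$\mathbb E\log\int\exp\Big(\frac{g(X,y)}{54K}\Big)\,d\nu(y)\le0.$$

The expectation cannot be moved inside the logarithm: for the Laplace prior and a distant point mass, the result would be infinite. Instead, we integrate by parts along the Langevin diffusion of the prior. This leads to the covariance matrices of exponential tilts of $\nu$. Log-concavity of $\nu$ ensures that a tilt can inflate the covariance strongly in only a few directions.

Theorems 2 and 3 rest on a transport inequality. It bounds the distance by which the optimum must be moved to make it independent of the index of the winner.

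**Theorem 5 (Decoupling).** *Let $X$ have a log-concave law $\mu$ on $\mathbb R^d$ with Poincaré constant at most $K$. Let $J$ take finitely many values, and let the mutual information satisfy $I(X;J)\le m$, where $m>0$. Put $\ell=\log(e+d/m)$. On an extension of the probability space there is $X'\sim\mu$, independent of $J$, such that*
$$\mathbb E\|X-X'\|^2\le\frac K4\,m\,\big(\ell^{1/2}+10\,\ell^{1/4}\big)^2. \tag{4}$$
*If $J$ takes at most $M$ values, then also*
$$\mathbb E\|X-X'\|^2\le K(2+\log M)^2. \tag{5}$$

For the standard Gaussian, Talagrand's inequality [21] gives the bound $2m$. That inequality requires Gaussian tails, and it fails for the Laplace prior. Theorem 5 says that it survives *on average over $J$* for all log-concave distributions, at the price of a factor of order $K\ell$.

Following Otto and Villani [19], we transport along the Langevin diffusion. Running it for time $t$ costs at most $mt$ in squared distance. The new step is to show that, after a time close to $K\ell/4$, the diffusion has contracted all but about $m$ directions. Each direction carries a bounded amount of Fisher information about $J$, so the rest of the transport is of lower order.

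## 4 Performance Comparisons

The separation is visible in moderate dimensions. The following comparison uses closed formulas and involves no simulation.

**Gaussian Search Distributions.** Let the prior be isotropic and let $\nu$ be any Gaussian. In an eigenbasis of its covariance, a coordinate with mean $a$ and variance $s$ contributes
$$\frac12\Big(1-\frac{1+a^2}{1+s}-\log(1+s)\Big)\le0$$
to $\mathbb E\log\int e^{g(x^*,y)/2}d\nu(y)$. By (3), $\mathbb E\,G\le2\log\lambda$.

**An Axis Design.** Take the Laplace prior and the $\lambda=2d$ points $\pm ae_j$. Then $G=2a\|x^*\|_\infty-a^2$. The choice $a=\mathbb E\|x^*\|_\infty=2^{-1/2}\sum_{j\le d}1/j$ gives $\mathbb E\,G=a^2$.

| $d$ | $\lambda$ | Upper bound on $\mathbb E\,G$ for every Gaussian | $\mathbb E\,G$ for the axis design |
|---|---|---|---|
| 20 | 40 | 7.4 | 6.5 |
| 200 | 400 | 12.0 | 17.3 |
| 2000 | 4000 | 16.6 | 33.4 |
| 20000 | 40000 | 21.2 | 54.9 |

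Asymptotically, $d$ points already give $\mathbb E\,G\sim\frac12\log^2d$, which is optimal by Theorem 2. By Theorem 1, a log-concave search distribution needs $\log\lambda\ge(\frac1{216}-o(1))\log^2d$ to match them.

## 5 Conclusions and Future Work

For the sphere function with an isotropic log-concave prior, in the regime (2), the rescaling of [18] has the best order of gain among all log-concave search distributions. Other designs can be better by an unbounded factor. This factor is at most logarithmic, and it requires a growing number of components.

We have not determined the best constant in Theorem 1. For polynomial budgets larger than $d$, Theorems 2 and 4 may differ by a factor of up to two. It would also be interesting to know whether $K/4$ in Theorem 2 can be replaced by $1$ for all isotropic log-concave priors. This is its value for independent centered exponential coordinates.

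## Appendix A: Relevant Properties of Log-Concave Distributions

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\preceq$ for the order on symmetric matrices. Affine images and convolutions preserve log-concavity. A distribution proportional to $e^{-\tau\|y\|^2/2}$ times a log-concave measure has covariance at most $I/\tau$, and its centered moments are bounded in terms of $\tau$, $d$ and their order [7].

We use two results from recent preprints.

**Property 1 (Letwin [16, Theorem 1.2 and proof of Theorem 1.1]; see also [9]).** *If $Y$ is isotropic and log-concave in $\mathbb R^d$, then $\operatorname{Var}\|Y\|^2\le8d$, and for all $v\in\mathbb R^d$,*
$$\big\|\mathbb E[\langle v,Y\rangle YY^\top]\big\|_{\rm HS}^2\le8\|v\|^2.$$

**Property 2 (KLS theorem [3, 5], obtained concurrently by Song and Zhang).** *The Poincaré constants of isotropic log-concave distributions are bounded by an absolute constant.*

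Property 2 serves only to replace $K$ by an absolute constant. The proofs of Theorems 2 and 5 use neither property.

**Smoothing.** Let $X$ be log-concave with Poincaré constant at most $K$, and let $Z$ be an independent standard Gaussian vector. For $\eta>0$, we call the law of $X+\sqrt\eta Z$ *regular*. It has Poincaré constant at most $K+\eta$, and it has a density $e^{-V}$ with $V$ smooth and convex.

All derivatives of $V$ of order at least two are bounded. Indeed, up to constants they are cumulants of $X$ given $X+\sqrt\eta Z=x$, and the moment bound above applies to this conditional law with $\tau=1/\eta$. For the same reason, if $\varphi$ is bounded, then $x\mapsto\mathbb E[\varphi(X)\mid X+\sqrt\eta Z=x]$ belongs to the class $C_b^\infty$ of bounded smooth functions with bounded derivatives of all orders.

**The Langevin Diffusion.** Let $\mu=e^{-V}dx$ be regular, with Poincaré constant at most $K$, and put $H=\nabla^2V\succeq0$. We recall some standard facts [2, 13]. The diffusion
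$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dw_t,$$
driven by a Brownian motion $w$, has generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. Its Jacobian $D_t=\partial X_t/\partial X_0$ solves $\dot D_t=-H(X_t)D_t$, so $\|D_t\|_{\rm op}\le1$. For functions $f$, vector fields $u$ and symmetric matrix fields $A$, put
$$P_tf(x)=\mathbb E_xf(X_t),\qquad P^{(1)}_tu(x)=\mathbb E_x[D_t^\top u(X_t)],\qquad P^{(2)}_tA(x)=\mathbb E_x[D_t^\top A(X_t)D_t].$$
By Itô's formula, the generators of these semigroups are $\mathcal Lf$, $\mathcal Lu-Hu$ and $\mathcal LA-HA-AH$. The last two are bounded symmetric perturbations of $\mathcal L$ acting entrywise. Hence all three semigroups are self-adjoint on $L^2(\mu)$. They preserve $C_b^\infty$, which justifies the differentiations and integrations by parts below. The chain rule gives $\nabla P_tf=P_t^{(1)}\nabla f$.

For smooth Lipschitz $f$ and $\varphi$, we have the covariance identity
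$$\operatorname{Cov}_\mu(f,\varphi)=\int_0^\infty\!\!\int\langle\nabla P_tf,\nabla\varphi\rangle\,d\mu\,dt \tag{6}$$
and the reverse Poincaré inequality [2, Sec. 4.7]
$$2t\,\|\nabla P_tf\|^2\le P_t(f^2)-(P_tf)^2. \tag{7}$$

The first lemma extends the spectral gap to all vector fields. It is a weighted analogue of a known fact about differential forms on convex domains [12].

**Lemma 1.** *The operator $P_t^{(1)}$ has norm at most $e^{-t/K}$ on $L^2(\mu;\mathbb R^d)$. Consequently, every vector field $u\in C_b^\infty$ satisfies*
$$\int\|u\|^2d\mu\le K\,\mathcal E(u),\qquad\text{where }\ \mathcal E(u)=\int\big(\|\nabla u\|_{\rm HS}^2+u^\top Hu\big)\,d\mu.$$

*Proof.* Let $\mathcal G$ be the closure in $L^2(\mu;\mathbb R^d)$ of the gradient fields that belong to $C_b^\infty$. It is invariant under $P_t^{(1)}$. By self-adjointness, so is $\mathcal G^\perp$.

The spectrum of $-\mathcal L$ lies in $\{0\}\cup[1/K,\infty)$. The spectral theorem therefore gives $\|\nabla P_tf\|_{L^2}\le e^{-t/K}\|\nabla f\|_{L^2}$, which is the bound on $\mathcal G$.

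Constant fields are gradients, so every field in $\mathcal G^\perp$ has mean zero. Let $u\in\mathcal G^\perp$ and $u_t=P_t^{(1)}u$. Using $H\succeq0$ and the Poincaré inequality for each coordinate of $u_t$, we get for $t>0$
$$\frac d{dt}\|u_t\|_{L^2}^2=-2\mathcal E(u_t)\le-\frac2K\|u_t\|_{L^2}^2.$$
This is the bound on $\mathcal G^\perp$. The second claim follows by differentiating the norm bound at $t=0$. ∎

The second lemma controls the number of directions that the diffusion has not yet contracted. Its proof uses a matrix form of the Stroock–Varopoulos inequality. Scalar Poincaré inequalities were applied to matrix powers in a similar way in [14].

**Lemma 2.** *The matrix field $R_t=P_t^{(2)}I$ satisfies $0\preceq R_t\preceq I$. For every even integer $p\ge2$,*
$$\int\operatorname{tr}R_t^p\,d\mu\le d\,\exp\Big(-\frac{4(p-1)}{pK}\,t\Big).$$

*Proof.* The first claim follows from $\|D_t\|_{\rm op}\le1$. Write $R=R_t$. Integration by parts gives
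$$\frac d{dt}\int\operatorname{tr}R^p\,d\mu=-p\sum_i\int\operatorname{tr}\big(\partial_i(R^{p-1})\,\partial_iR\big)\,d\mu-2p\int\operatorname{tr}(HR^p)\,d\mu.$$
Fix a point, and choose an orthonormal eigenbasis of $R$ there, with eigenvalues $r_a\ge0$. In this basis,
$$\big(\partial_i(R^n)\big)_{ab}=\frac{r_a^n-r_b^n}{r_a-r_b}\,(\partial_iR)_{ab},$$
where the quotient is read as a derivative if $r_a=r_b$. For $r,s\ge0$, the Cauchy–Schwarz inequality applied to $\int_s^rz^{p/2-1}dz$ gives
$$(r^{p-1}-s^{p-1})(r-s)\ge\frac{4(p-1)}{p^2}\,(r^{p/2}-s^{p/2})^2.$$
Since $2p\ge4(p-1)/p$ and $H\succeq0$, it follows that
$$\frac d{dt}\int\operatorname{tr}R^p\,d\mu\le-\frac{4(p-1)}p\int\Big(\sum_i\|\partial_i(R^{p/2})\|_{\rm HS}^2+\operatorname{tr}(R^{p/2}HR^{p/2})\Big)d\mu.$$
By Lemma 1, applied to each column of $R^{p/2}$, the last integral is at least $K^{-1}\int\operatorname{tr}R^p\,d\mu$. Gronwall's lemma and $R_0=I$ complete the proof. ∎

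The third lemma concerns the search distribution. It is an integrated form of strong self-concordance, whose link with the KLS conjecture was observed in [15].

**Lemma 3.** *Let $\pi$ be log-concave, with all exponential moments finite. Let $b_\theta$ and $B_\theta$ be the mean and covariance of the distribution $\pi_\theta\propto e^{\langle\theta,y\rangle}\pi$, and put $S(\theta)=\langle\theta,b_\theta-b_0\rangle$. For every $h>0$ we can write $B_\theta=B'+B''$ with*
$$0\preceq B'\preceq e^hB_0,\qquad0\preceq B''\preceq B_\theta,\qquad\operatorname{rank}B''\le8S(\theta)/h^2.$$

*Proof.* All the matrices $B_\theta$ have the same range. We restrict to this subspace, on which they are invertible. For $u\in[0,1]$, put $B=B_{u\theta}$ and $C_u=B_0^{-1/2}BB_0^{-1/2}$. With $Y\sim\pi_{u\theta}$ and $\bar Y=Y-b_{u\theta}$, the derivative in $u$ is $\dot B=\mathbb E[\langle\theta,\bar Y\rangle\bar Y\bar Y^\top]$. Property 1, applied to $B^{-1/2}\bar Y$, gives
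$$\|C_u^{-1/2}\dot C_uC_u^{-1/2}\|_{\rm HS}^2=\operatorname{tr}\big((B^{-1}\dot B)^2\big)=\|B^{-1/2}\dot BB^{-1/2}\|_{\rm HS}^2\le8\,\theta^\top B\theta.$$
The function $N(u)=\operatorname{tr}\big((\log C_u)^2\big)$ therefore satisfies
$$N'(u)=2\operatorname{tr}\big(\log C_u\cdot C_u^{-1/2}\dot C_uC_u^{-1/2}\big)\le2\sqrt{N(u)}\,\sqrt{8\,\theta^\top B_{u\theta}\theta}.$$
Since $N(0)=0$, integration and Cauchy–Schwarz give
$$N(1)\le8\int_0^1\theta^\top B_{u\theta}\theta\,du=8S(\theta).$$
So at most $8S(\theta)/h^2$ eigenvalues of $C_1$ exceed $e^h$. Let $\Pi$ be the projection onto their eigenspaces, and take $B''=B_0^{1/2}C_1\Pi B_0^{1/2}$ and $B'=B_0^{1/2}C_1(I-\Pi)B_0^{1/2}$. ∎

## Appendix B: Proof of Theorem 1 (Log-Concave Search Distributions)

By (3) with $\beta=1/(54K)$, it suffices to prove Proposition 1. Suppose first that the law $\mu$ of $X$ is regular and centered, with Poincaré constant at most $K$. Put $\tau=1/(27K)$ and
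$$\Lambda(\theta)=\log\int e^{\langle\theta,y\rangle-\tau\|y\|^2/2}\,d\nu(y).$$
We have to show that $\mathbb E\Lambda(\tau X)\le0$.

We use the notation of Lemma 3 for $\pi\propto e^{-\tau\|y\|^2/2}\nu$. Then $\nabla\Lambda(\theta)=b_\theta$ and $\nabla^2\Lambda(\theta)=B_\theta\preceq I/\tau$. Put
$$T=\operatorname{tr}B_0,\qquad\bar S=\mathbb E\,S(\tau X)=\tau\,\mathbb E\langle X,b_{\tau X}\rangle.$$
The last equality uses $\mathbb EX=0$. The number $\bar S$ is finite because $\theta\mapsto b_\theta$ is Lipschitz.

Jensen's inequality gives $e^{-\Lambda(0)}=\int e^{\tau\|y\|^2/2}d\pi\ge e^{\tau T/2}$. Convexity gives $\Lambda(\theta)\le\Lambda(0)+\langle\theta,b_\theta\rangle$. Therefore
$$\mathbb E\Lambda(\tau X)\le-\frac{\tau T}2+\bar S. \tag{8}$$

To bound $\bar S$, let $Q_t(x)=\mathbb E_x[D_t^\top]$. For a fixed vector $v$, we have $Q_tv=P_t^{(1)}v=\nabla P_t\langle v,\cdot\rangle$. By $\|D_t\|_{\rm op}\le1$ and Lemma 1,
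$$\|Q_t\|_{\rm op}\le1,\qquad\mathbb E\|Q_t(X)v\|^2\le e^{-2t/K}\|v\|^2. \tag{9}$$
We apply (6) to the $i$-th coordinates of $x$ and of $b_{\tau x}$, and sum over $i$. This gives
$$\bar S=\tau^2\int_0^\infty\mathbb E\operatorname{tr}\big(Q_t(X)B_{\tau X}\big)\,dt. \tag{10}$$

Fix $t$ and $h>0$, write $Q=Q_t(X)$, and split $B_{\tau X}=B'+B''$ as in Lemma 3. By Cauchy–Schwarz,
$$\operatorname{tr}(QB')\le\sqrt{\operatorname{tr}(QB'Q^\top)\operatorname{tr}B'}\le e^h\sqrt{T\operatorname{tr}(QB_0Q^\top)}.$$
Since $0\preceq B''\preceq I/\tau$, we also have
$$\operatorname{tr}(QB'')\le\operatorname{tr}B''\le\frac{8S(\tau X)}{\tau h^2}.$$
The matrix $B_0$ is deterministic, so (9) applied to its eigenvectors gives $\mathbb E\operatorname{tr}(QB_0Q^\top)\le e^{-2t/K}T$. Hence
$$\mathbb E\operatorname{tr}(QB_{\tau X})\le e^{h-t/K}\,T+\frac{8\bar S}{\tau h^2}.$$
We choose $h=1+t/(2K)$ and integrate in (10):
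$$\bar S\le2eK\tau^2T+16K\tau\bar S=\frac{2e}{27}\,\tau T+\frac{16}{27}\,\bar S.$$
Thus $\bar S\le\frac{2e}{11}\tau T\le\frac12\tau T$, and (8) proves the regular case.

In general, apply this case to $X+\sqrt\eta Z$ with $K+\eta$ in place of $K$, and let $\eta\to0$. Dominated convergence applies because
$$\beta\int g(x,y)\,d\nu(y)\le\log\int e^{\beta g(x,y)}d\nu(y)\le\beta\|x\|^2.$$
∎

## Appendix C: Proof of Theorem 5 (Decoupling)

Let $p_j=\mathbb P[J=j]>0$, and let $\rho_j$ be the law of $X$ given $J=j$. Given $J=j$, draw $X'$ from an optimal coupling of $\rho_j$ and $\mu$ for the quadratic Wasserstein distance $W_2$. Then $X'\sim\mu$ is independent of $J$, and
$$\mathbb E\|X-X'\|^2=W^2:=\sum_jp_jW_2^2(\rho_j,\mu).$$

**Step 1: Regularization.** Replace $X$ by $X+\sqrt\eta Z$ and, with probability $\eta$, replace $J$ by an independent copy. This does not increase the mutual information. As $\eta\to0$, the new laws $\rho_j$ and $\mu$ converge to the old ones in $W_2$, and $K+\eta\to K$. We may therefore assume that $\mu$ is regular, and that the functions $f_j(x)=\mathbb P[J=j\mid X=x]$ belong to $C_b^\infty$ and are bounded away from zero.

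**Step 2: Transport along the diffusion.** Put $f_{j,t}=P_tf_j$, so that $\sum_jf_{j,t}=1$. Define
$$\mathcal I(t)=\sum_j\int f_{j,t}\log\frac{f_{j,t}}{p_j}\,d\mu,\qquad A_t=\sum_j\frac{\nabla f_{j,t}\,\nabla f_{j,t}^\top}{f_{j,t}},\qquad\Phi(t)=\int\operatorname{tr}A_t\,d\mu.$$
Then $\mathcal I\ge0$ and $\mathcal I(0)=I(X;J)$. Integration by parts gives $\mathcal I'=-\Phi$, so $\int_0^\infty\Phi\le m$.

The distributions $\rho_{j,t}=f_{j,t}\,\mu/p_j$ start at $\rho_j$ and converge to $\mu$. They solve the continuity equation with velocity $-\nabla\log f_{j,t}$. As in [19], the distance is at most the length of this path:
$$W_2(\rho_j,\mu)\le\int_0^\infty\Big(\int\|\nabla\log f_{j,t}\|^2\,d\rho_{j,t}\Big)^{1/2}dt.$$
Minkowski's inequality gives $W\le\int_0^\infty\sqrt\Phi$. By Cauchy–Schwarz, for every $t_1>0$,
$$W\le\sqrt{m\,t_1}+\int_{t_1}^\infty\sqrt{\Phi(t)}\,dt. \tag{11}$$

**Step 3: The information in each direction is bounded.** We claim that, for $s>0$,
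$$A_s\preceq\frac1{2s}I. \tag{12}$$
Fix a point $x$ and a unit vector $v$, and put $\alpha=v^\top A_s(x)v$. Let $c_j=\partial_vf_{j,s}(x)/f_{j,s}(x)$ and $f=\sum_jc_jf_j$. Then $\partial_vP_sf(x)=\alpha$. Since $f^2\le\sum_jc_j^2f_j$, we also have $P_s(f^2)(x)\le\alpha$. Inequality (7) gives $2s\alpha^2\le\alpha$, which proves (12).

**Step 4: Decay of the information.** We have $\partial_vf_{j,s+t}(x)=\mathbb E_x\langle D_tv,\nabla f_{j,s}(X_t)\rangle$. By Cauchy–Schwarz,
$$\frac{(\partial_vf_{j,s+t}(x))^2}{f_{j,s+t}(x)}\le\mathbb E_x\frac{\langle D_tv,\nabla f_{j,s}(X_t)\rangle^2}{f_{j,s}(X_t)}.$$
Summing over $j$ gives $A_{s+t}\preceq P_t^{(2)}A_s$. Since $P_t^{(2)}$ is self-adjoint,
$$\Phi(s+t)\le\int\operatorname{tr}(R_tA_s)\,d\mu. \tag{13}$$
In particular $\Phi$ is non-increasing, because $R_t\preceq I$. Hence $\Phi(s)\le m/s$.

Let $p\ge2$ be even, and put $q=p/(p-1)$. By (12),
$$\int\operatorname{tr}A_s^q\,d\mu\le s^{1-q}\,\Phi(s)\le m\,s^{-q}.$$
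We apply Hölder's inequality for traces and integrals to (13), and use Lemma 2:
$$\Phi(s+t)\le\big(d\,e^{-4t/(qK)}\big)^{1/p}\,\frac{m^{1/q}}s\le\frac ms\exp\Big(\frac1p\Big(\ell-\frac{4t}{qK}\Big)\Big).$$

**Step 5: Proof of (4).** Take $s=pK$ and $t_1=s+qK\ell/4$. By Step 4, $\Phi(t_1+u)\le\frac m{pK}e^{-4u/(pqK)}$ for $u\ge0$. So (11) gives
$$W\le\sqrt{Km}\,\Big(\sqrt{p+q\ell/4}+\frac q2\sqrt p\Big).$$
Choose $p=2\lceil\sqrt\ell\,\rceil$. Since $\ell\ge1$, we have $2\sqrt\ell\le p\le4\sqrt\ell$ and $q\le1+2/p\le2$. Thus $p+q\ell/4\le\ell/4+\frac{17}4\sqrt\ell$ and $\frac q2\sqrt p\le2\ell^{1/4}$. The expression in parentheses is therefore at most $\frac12\ell^{1/2}+5\ell^{1/4}$, which proves (4).

**Step 6: Proof of (5).** Here we may take $m=\log M$. Using $\log z\le z-1$, the spectral gap, and $\operatorname{Var}_\mu f_j\le p_j$, we get
$$\mathcal I(t)\le\sum_j\frac{\operatorname{Var}_\mu f_{j,t}}{p_j}\le Me^{-2t/K}.$$
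Since $\Phi$ is non-increasing, $\Phi(t+K)\le\mathcal I(t)/K$. With $t_1=K+Km/2$, this gives $\Phi(t_1+u)\le K^{-1}e^{-2u/K}$. By (11),
$$W\le\sqrt{K(m+m^2/2)}+\sqrt K\le\sqrt K\,(m+2).$$
∎

## Appendix D: Proofs of Theorems 2 and 3 (Arbitrary Designs and Mixtures)

**Proof of Theorem 2.** By conditioning, we may assume that the design is deterministic. Let $X$ be the projection of $x^*$ onto the span of the candidates, which has dimension at most $\min\{d,\lambda\}$. Then $g(x^*,x_i)=g(X,x_i)$. Moreover, $X$ is centered and log-concave, with Poincaré constant at most $K$. If $X=0$ almost surely, then $G\le0$ and there is nothing to prove.

Let $J$ be the index of a best candidate, so that $I(X;J)\le\log\lambda$. The bound (4) increases with the dimension, so Theorem 5 gives $\mathbb E\|X-X'\|^2\le U$. Since $X'$ is centered and independent of $J$,
$$\mathbb E\,G=\mathbb E\big[2\langle X-X',x_J\rangle-\|x_J\|^2\big]\le\mathbb E\|X-X'\|^2\le U.$$

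For the tail bound, put $u_i=x_i/\|x_i\|$ for the nonzero candidates, and $\varphi(x)=\max_i\langle x,u_i\rangle$. Then $G\le\max\{\varphi(X),0\}^2$. Applying Theorem 5 to the index $J$ that attains $\varphi(X)$, we get
$$\mathbb E\varphi(X)=\mathbb E\langle X-X',u_J\rangle\le\sqrt U.$$
The function $\varphi$ is $1$-Lipschitz, so $\operatorname{Var}\varphi(X)\le K$. Chebyshev's inequality gives the claim. Finally, (2) implies $\ell\to\infty$. ∎

**Proof of Theorem 3.** By Theorem 1, we may assume $M\ge2$. Put $X=x^*$, $\beta=1/(108K)$, and
$$F_j(x)=\frac1\beta\log\int e^{\beta g(x,y)}\,d\nu_j(y).$$
Let $J$ maximize $F_j(X)$. The law of each candidate is a mixture of the $\nu_j$, so (3) gives
$$\mathbb E\,G\le108K\log\lambda+\mathbb E\,F_J(X).$$
Take $X'$ from Theorem 5, with $m=\log M$. For every $y$,
$$g(X,y)=2g(X',y/2)+2\langle X-X',y\rangle-\tfrac12\|y\|^2\le2g(X',y/2)+2\|X-X'\|^2.$$
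Consequently,
$$F_J(X)\le2\|X-X'\|^2+\frac1\beta\log\int\exp\Big(\frac{g(X',y/2)}{54K}\Big)\,d\nu_J(y).$$
Given $J=j$, the vector $X'$ follows the prior, and the image of $\nu_j$ under $y\mapsto y/2$ is log-concave. By Proposition 1, the last term has non-positive expectation.

It remains to check that $\mathbb E\|X-X'\|^2\le32K\Psi(M)$. If $d\le M$, this follows from (4), since $\ell\ge1$ and $11^2/4<32$. If $d>M$, then $\Psi(M)\ge m(m-\log m)\ge m^2/2$. In that case it follows from (5), since $(2+m)^2\le16m^2$ for $m\ge\log2$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1 (Matching Designs)

**Proof of Theorem 4(a).** Put $\sigma^2=2\log(\lambda)/d$. Given $x^*$, select the candidate with the largest component along $x^*$, and call this component $\sigma\xi$. Then $\xi$ is independent of $x^*$ and is the maximum of $\lambda$ independent standard Gaussians. The orthogonal part of the selected candidate has squared norm $\sigma^2\chi$, with $\chi\sim\chi^2(d-1)$. Hence
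$$G\ge2\sigma\|x^*\|\,\xi-\sigma^2(\xi^2+\chi).$$
The ratios $\xi/\sqrt{2\log\lambda}$, $\chi/d$ and $\|x^*\|/\sqrt d$ tend to $1$ in $L^2$, the last one by Property 1. Since $\log\lambda=o(d)$, the right-hand side divided by $\log\lambda$ tends to $2$ in $L^1$. ∎

**Proof of Theorem 4(b).** Put $m=\log M$ and $L=\min\{m,\log(d/m)\}$. Then $L\to\infty$ and $\Psi(M)\sim mL$. Let
$$r=\lfloor m/L\rfloor\ge1,\qquad n=\lfloor e^{L-\sqrt L}\rfloor,\qquad a=\frac{L-2\sqrt L}{\sqrt2}.$$
For large $d$ we have $rn\le(m/L)(d/m)\le d$, so we can choose $r$ disjoint blocks of $n$ coordinates. Let $\mathcal X$ be the set of vectors with one entry equal to $a$ in each block and all other entries zero. Then $|\mathcal X|=n^r\le Me^{-\sqrt L}$. The design lists all points of $\mathcal X$, with repetitions.

Let $Z_b$ be the largest coordinate of $x^*$ in block $b$. Then
$$G=\sum_{b=1}^r(2aZ_b-a^2)\ge ra^2-2a\sum_{b=1}^r(a-Z_b)_+.$$
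Each coordinate exceeds $a$ with probability $\gamma=\frac12e^{-L+2\sqrt L}$, and $n\gamma\to\infty$. The variable $(a-Z_b)_+$ is at most $(a-x^*_j)_+$, where $j$ is the first coordinate of the block. It vanishes if any other coordinate of the block exceeds $a$. Therefore
$$\mathbb E(a-Z_b)_+\le(a+1)(1-\gamma)^{n-1}=o(a).$$
It follows that $G\ge(1-o(1))\,rL^2/2$ in expectation and, by Markov's inequality, with probability tending to one.

We always have $r\ge m/(2L)$, which gives the constant $1/4$. If $M\le d$, then $m-\log m\le L\le m$, so $m/L\to1$. If $m/\log d\to\infty$, then $m/L\to\infty$. In both cases $r\sim m/L$, which gives the constant $1/2$. ∎

The bound in probability also holds for $\lambda$ independent uniform samples from $\mathcal X$, since they miss the best point of $\mathcal X$ with probability at most $\exp(-e^{\sqrt L})$.

**Proof of Corollary 1.** (i) Adding the center to the design replaces $G$ by $G_+=\max\{G,0\}$, and increases $\lambda$ and $M$ by one. We have $\Psi(M+1)=O(1+\Psi(M))$. So Theorem 3 and Property 2 give $\mathbb E\,G_+=O(\log\lambda+\Psi(M))$. By Property 1 and the inequalities of Chebyshev and Markov, (1) implies
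$$\frac12\le\mathbb P\big[\|x^*\|^2<d/2\big]+\mathbb P\big[G_+\ge\varepsilon d/2\big]\le\frac{32}d+\frac{2\,\mathbb E\,G_+}{\varepsilon d}.$$
For $d\ge128$, this gives $\varepsilon\le8\,\mathbb E\,G_+/d$.

(ii) For those $d$ with $\Psi(M)\le\log\lambda$, use Theorem 4(a). Along the remaining values of $d$ we have $M\to\infty$, so Theorem 4(b) applies. In both cases, $\|x^*\|^2/d\to1$ in probability turns the bound on $G$ into (1).

(iii) Apply the tail bound of Theorem 2 with $t=\Psi(\lambda)^{1/4}$. With probability tending to one, $G\le(1+o(1))K\Psi(\lambda)/4$ and $\|x^*\|^2\ge(1-o(1))d$. For large $d$ this event meets the event in (1), which gives the claim. ∎
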